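\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cond}{\stackrel{d}{\longrightarrow}}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Past}{\mathcal Z}
\newcommand{\Ex}{\mathcal E}
\newcommand{\I}{\mathbb I}
\newcommand{\ep}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\zee}{\mathbb Z}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ha}{\widehat\alpha}

\title{A Central Limit Theorem for non-overlapping\\
return times of processes with $\beta(n)=o(n^{-2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

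\begin{document}
\maketitle

\begin{abstract}
\noindent Cut a non-constant stationary process on a finite alphabet into blocks of length $\ell$, and add the logarithms of the return times of the first $k$ blocks. We prove that this sum, centred at its mean and explicitly scaled, is asymptotically normal if the $\beta$-mixing coefficients are $o(n^{-2})$. The parameters $k$ and $\ell$ may tend to infinity at any relative speed, and the information variance may be zero. For every $\psi(n)\to\infty$ we construct a process with $\beta(n)=O(\psi(n)n^{-2})$ for which asymptotic normality fails. The main theorem extends and corrects a theorem of Johnson, stated for independent symbols and a restricted number of blocks.
\end{abstract}

\section{Introduction and main theorem}

\subsection{Statement of the problem}

Let $(Z_i)_{i\in\zee}$ be a stationary process with values in a finite alphabet $\A$, with $Z_0$ not almost surely constant. The time that a word takes to recur carries information about the entropy of the process. To base an estimate or a test on many such times, one needs their joint fluctuations.

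Write $Z_a^b=(Z_a,\ldots,Z_b)$, and let $X_t=Z_{(t-1)\ell+1}^{t\ell}$ be the $t$th block of length $\ell$. Put $p_x=p(x)=\pr(X_0=x)$. Words of probability zero are ignored, and all logarithms are natural.

\begin{definition}
The non-overlapping return time of block $t$, and the statistic formed from $k$ such times, are
$$S_t=\min\{n\geq1:X_{t+n}=X_t\},\qquad W=\sum_{t=1}^k\log S_t .$$
\end{definition}

Up to the direction of time, $W$ is the statistic of Maurer's universal test \cite{maurer}. Let $H_n$ be the entropy of $Z_1^n$, let $H=\lim H_n/n$, and let $\gamma$ be Euler's constant. The main theorem of Johnson \cite{johnson} concerns independent identically distributed (IID) symbols with largest probability $q_{\max}$. It asserts that
\begin{equation}\label{eq:johnson}
\frac{W-k(\ell H-\gamma)}{\sqrt{k\pi^2/6}}\cond N(0,1)
\end{equation}
when $k,\ell\to\infty$ and $k^{3/2}\ell q_{\max}^{\ell}\to0$. Johnson proposed the extension to mixing processes as a further problem. We solve that problem and remove the upper bound on $k$. The normalisation in (\ref{eq:johnson}) has to be changed, even for IID symbols.

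Let $\beta(n)$ be the total variation distance between the law of $(Z_{-\infty}^0,Z_{n+1}^{\infty})$ and the product of its two marginals. When $\beta(n)=o(n^{-2})$, the information variance
$$V=\lim_{n\to\infty}\frac1n\var\big(-\log\pr(Z_1^n)\big)$$
exists by Lemma \ref{lem:info}. Here $\pr(Z_1^n)$ is the probability of the observed word.

\begin{definition}
Let $s=\sqrt{1+\ell V}$ and $J_t=-\log p(X_t)-\ell H$. Let $\bar J_t$ be $J_t$ clipped to $[-s\sqrt k,s\sqrt k]$, that is, replaced by the nearest point of this interval. Let $B$ have density $\int_b^\infty e^{-u}u^{-1}du$ on $b>0$, and set $\omega_t(p)=\pr(1\leq t-B/p<k+1)$. Define
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{k\pi^2}{6}-\sum_{t\in\zee}\ep\,\omega_t(p(X_t))^2
+\var\Big(\sum_{t=1}^k\bar J_t-\sum_{t\in\zee}\omega_t(p(X_t))\Big).
\end{equation}
\end{definition}

No return times appear in (\ref{eq:sigma}). Since $0\leq\omega_t\leq1$ and $\sum_t\omega_t(p)=k$, we always have $\sigma^2\geq k(\pi^2/6-1)$.

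\begin{theorem}\label{thm:main}
Let $(Z_i)$ be a non-constant stationary finite alphabet process with $\beta(n)=o(n^{-2})$. Let $\ell\to\infty$, and let $k=k(\ell)\to\infty$ in any way. Then
$$\frac{W-\ep W}{\sigma}\cond N(0,1).$$
Moreover:
\begin{enumerate}
\item[(a)] $\ep W=k\big(H_\ell-\gamma+O(\ell\theta)\big)$, where $\theta=\beta(\ell)+\pr(X_0=X_1)+\max_xp_x=o(\ell^{-2})$.
\item[(b)] If $V>0$, then $\sigma^2\sim k\ell V$.
\item[(c)] If $V>0$ or $\sum_nn\beta(n)<\infty$, then $\sigma^2\sim\var W$.
\end{enumerate}
\end{theorem}

The mixing rate is essentially the weakest possible.

\begin{theorem}\label{thm:sharp}
Let $\psi(n)$ be positive and tend to infinity. There are a stationary process on four letters with $\beta(n)=O(\psi(n)n^{-2})$, and sequences $\ell_j,k_j\to\infty$, along which $(W-a_j)/b_j$ does not converge to $N(0,1)$ for any constants $a_j$ and $b_j>0$.
\end{theorem}

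\begin{remark}\mbox{}
\begin{enumerate}
\item Theorem \ref{thm:main} covers irreducible aperiodic finite Markov chains, their non-constant functions, and Gibbs measures for H\"older potentials on mixing shifts of finite type. It assumes no continuity or positivity of conditional probabilities.
\item The case $V=0$ includes equidistributed IID symbols and Markov chains of maximal entropy. In these cases the fluctuations of $\log p(X_t)$ do not dominate, and the dependence between return times can enter the limit.
\item The two theorems leave undecided whether $\beta(n)=O(n^{-2})$ is sufficient.
\end{enumerate}
\end{remark}

For IID symbols we can determine exactly when (\ref{eq:johnson}) is true. With $B'$ an independent copy of $B$, let
$$\kappa(\lambda)=\ep\big(1-|B-B'|/\lambda\big)^+ ,\qquad\lambda>0 .$$
This function is positive and increases from $0$ to $1$.

\begin{corollary}\label{cor:iid}
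Let $(Z_i)$ be IID, with every letter of $\A$ having positive probability and $|\A|\geq2$. Let $k,\ell\to\infty$.
\begin{enumerate}
\item[(a)] If the letters are not equidistributed, then $(W-\ep W)/\sqrt{k\ell V}\cond N(0,1)$.
\item[(b)] If they are equidistributed, then
$$\frac{W-\ep W}{\sqrt{k\big(\pi^2/6-\kappa(k|\A|^{-\ell})\big)}}\cond N(0,1).$$
\item[(c)] Equation (\ref{eq:johnson}) holds if and only if the letters are equidistributed and $k|\A|^{-\ell}\to0$.
\end{enumerate}
\end{corollary}

Thus (\ref{eq:johnson}) is false for biased letters. The argument in the arXiv version of \cite{johnson} replaces a sum of conditional means by its expectation, although that sum fluctuates on the scale $\sqrt{k\ell}$.

Our proof splits $\log S_t$ into $-\log p(X_t)$ and $\log(p(X_t)S_t)$. The second term typically depends on exponentially many blocks. However, inserting one block into a sequence alters only two return times. We use this fact to bound the influence of the past on the whole sequence of return times in the $\ell^1$ norm, which gives one estimate valid for every $k$.

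Section \ref{sec:earlier} discusses earlier work and Section \ref{sec:app} gives two applications. We prove Theorem \ref{thm:main} in Section \ref{sec:proof}, Corollary \ref{cor:iid} in Section \ref{sec:iid}, and Theorem \ref{thm:sharp} in Section \ref{sec:sharp}.

\subsection{Other similar results}\label{sec:earlier}

\begin{enumerate}
\item {\bf Independent symbols.} Johnson \cite{johnson} also obtains (\ref{eq:johnson}) for equidistributed symbols when $k\ell|\A|^{-\ell}\to0$. For fixed $\ell$, Coron and Naccache \cite{coron} computed the variance of Maurer's statistic for fair bits. The value $\pi^2/6-\kappa(\infty)=\pi^2/6-1$ corresponds to their limiting correction factor $1-6/\pi^2$. Hikima, Iwasaki and Umeno \cite{hikima} proved asymptotic normality for IID bits as $k\to\infty$ with $\ell$ fixed.

\item {\bf The mean for dependent symbols.} Maurer \cite{maurer} conjectured an expansion of $\ep\log S_1$ for sources with memory. It was corrected in \cite{coron}, and Abadi and Galves \cite{abadi} proved a version for $\psi$-mixing processes. Part (a) of Theorem \ref{thm:main} is a result of this kind.

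\item {\bf A single return time.} Wyner \cite{wyner} and Kontoyiannis \cite{kont} proved Central Limit Theorems for the logarithm of one overlapping return time, by comparing it with $-\log\pr(Z_1^n)$. Our splitting of $\log S_t$ follows theirs. Limit theorems for $-\log\pr(Z_1^n)$ under $\beta$-mixing are due to Haydn \cite{haydn}. These normal limits are degenerate when $V=0$.

\item {\bf Methods.} The recursion in Lemma \ref{lem:exp} is that of Hirata, Saussol and Vaienti \cite{hsv}. We use Gordin's decomposition into a martingale and a coboundary \cite{gordin}. Resampling one coordinate is familiar from the Efron--Stein inequality \cite{efron}, and the variance expansion (\ref{eq:dr}) is in the spirit of Dedecker and Rio \cite{dedecker}.
\end{enumerate}

\subsection{Applications}\label{sec:app}

\begin{enumerate}
\item {\bf (Testing randomness)} Corollary \ref{cor:iid}(b) gives the limiting null distribution of $W$ whether $k$ is smaller than, comparable with, or larger than the number of words. Theorem \ref{thm:main} does the same for a null hypothesis with memory, such as a specified Markov chain.

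\item {\bf (Entropy estimation)} Put $\widehat H=(W/k+\gamma)/\ell$. Under the assumptions of Theorem \ref{thm:main}, if $V>0$ and $k\ell\theta^2\to0$, parts (a) and (b) give
$$\sqrt{k\ell}\,\big(\widehat H-H_\ell/\ell\big)\cond N(0,V).$$
For IID symbols $H_\ell/\ell=H$, and the condition on $k$ becomes $k\ell q_{\max}^{2\ell}\to0$.
\end{enumerate}

\section{Proof of Main Theorem}\label{sec:proof}

\subsection{Reversing time and using the mixing condition}

Reversing the order of the symbols preserves $\beta$, $H_n$ and $V$. It turns a return time into the time since the previous appearance. Throughout this section we may therefore take
$$W=\sum_{t=1}^k\log A_t,\qquad A_t=a_t(X_t),\qquad a_t(x)=\min\{n\geq1:X_{t-n}=x\}.$$
Let $K$ be the real interval $(0,k]$. After the relabelling $t\mapsto k+1-t$, formula (\ref{eq:sigma}) keeps its form, with
$$\omega_t(p)=\pr(t+B/p\in K).$$

We write $\tau(x)=\min\{n\geq1:X_n=x\}$ and $N=|\A|^\ell$. Conditional expectation given $\F_t=\sigma(X_u:u\leq t)$ is denoted by $\ep_t$, and $\Ex$ is an exponential variable of mean one. Constants $C$ may change from line to line, but do not depend on $\ell$, $k$ or time indices. All $o(\cdot)$ terms are uniform in time indices, and $o_q(b)$ denotes a random variable whose $L^q$ norm is $o(b)$.

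Call a random variable $Y$, depending on $\ell$, \emph{moderate} if $\|Y\|_q\leq C(\ell+q)$ for all $q\geq1$. Equivalently, $\pr(|Y|>C(\ell+y))\leq e^{-y}$ for all $y\geq0$, with another constant. Sums of two moderate variables, and conditional expectations of moderate variables, are moderate.

\begin{lemma}\label{lem:mix}\mbox{}
\begin{enumerate}
\item[(a)] $1/N\leq\theta=o(\ell^{-2})$.
\item[(b)] Let $Y$ be a random word with the law of $X_0$, coupled with the process in any way. Then $\log p(Y)$, $\log\tau(Y)$ and $\log a_t(Y)$ are moderate.
\item[(c)] For $n\geq1$, let $P_n$ be the law of $(X_{-\infty}^0,X_{n+1}^\infty)$ and $\widetilde P_n$ the product of its marginals. If two functions $Y,Y'$ of this pair are moderate under both laws, then
$$\int|YY'|\,d|P_n-\widetilde P_n|\leq o(1)\,n^{-3/2}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu(n)$ be the largest probability of a word of length $n$. It is non-increasing, $\mu(1)<1$, and $\mu(3n)\leq\mu(n)^2+\beta(n)$. Hence $\mu(n)\to0$. The numbers $u_i=9^i\mu(3^i)$ satisfy $u_{i+1}\leq9\mu(3^i)u_i+o(1)$, so $\mu(n)=o(n^{-2})$. Comparing only the first $r=\lfloor\ell/2\rfloor$ symbols of two blocks gives $\pr(X_0=X_1)\leq\mu(r)+\beta(r)$. The lower bound is clear.

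(b) We have $\pr(p(Y)\leq u)\leq Nu$. Since $\beta$ is summable, the number of appearances of $x$ in $n$ consecutive blocks has variance at most $Cn$. By Chebyshev's inequality,
$$\pr(\tau(Y)>n)\leq\sum_x\min\Big(p_x,\frac{C}{np_x^2}\Big)\leq CNn^{-1/3}.$$
The same bound holds for $a_t(Y)$.

(c) The measure $|P_n-\widetilde P_n|$ is dominated by $P_n+\widetilde P_n$. Its mass is $2\beta(n\ell)=o(1)(n\ell)^{-2}$. With $q=4+\log(n\ell)$, H\"older's inequality bounds the integral by
$$C(\ell+q)^2\big(2\beta(n\ell)\big)^{1-2/q}\leq o(1)\frac{(\ell+q)^2}{(n\ell)^2}\leq o(1)\frac{\log^2(2n)}{n^2}.\qedhere$$
\end{proof}

Let $Y$ be any moderate variable, and let $Y',Y''$ be moderate functions of $X_{n+1}^\infty$. Part (c) implies
\begin{equation}\label{eq:mix}
\ep\big|Y(\ep_0Y'-\ep Y')\big|+\ep\big|\ep_0(Y'Y'')-\ep(Y'Y'')\big|\leq o(1)\,n^{-3/2}.
\end{equation}
Indeed, the two terms are the integrals against $P_n-\widetilde P_n$ of $Y'\ep_0|Y|$ and of $Y'Y''$, each multiplied by an $\F_0$-measurable sign.

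\subsection{Exponential approximation}

For $\alpha>0$, let $\ha$ denote $\alpha$ clipped to $[\ell^{-2},\ell^2]$.

\begin{lemma}\label{lem:exp}\mbox{}
\begin{enumerate}
\item[(a)] Let $Y$ be either $X_0$, or a copy of $X_0$ independent of the process. Let $\alpha$ be $p(Y)\tau(Y)$ or $p(Y)a_0(Y)$. Then
$$\ep\log\alpha=-\gamma+O(\ell\theta),\qquad\pr(|\log\ha|>y)\leq Ce^{-y},\qquad\log(\alpha/\ha)=o_2(1).$$
In particular, the variables $\log^2\alpha$ are uniformly integrable.
\item[(b)] Let $\operatorname{tv}(x)$ be the total variation distance from the law of $\lceil\Ex/p_x\rceil$ to the law of $\tau(x)$, either unconditioned or conditioned on $X_0=x$. In both cases $\sum_xp_x\operatorname{tv}(x)\to0$.
\item[(c)] For $u>0$ put $\zeta_x=\I(p_xa_0(x)>u)-e^{-u}$. If $w_x\in[-1,1]$ are constants, then
$$\ep\Big(\sum_xp_xw_x\zeta_x\Big)^2\leq C(1+u)\theta .$$
\end{enumerate}
\end{lemma}

\begin{proof}
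By time reversal it is enough to treat $\tau$ in place of $a_0$. Let $\beta_x$ be the supremum of $|\pr(X_0=x,F)-p_x\pr(F)|$ over $F\in\sigma(X_2^\infty)$. Passing to complements shows that the absolute value can be dropped. The events $\{X_0=x\}$ are disjoint, so $\sum_x\beta_x\leq\beta(\ell)$. Set
$$\eta_{xy}=\beta_x+\pr(X_0=x,\,X_1\in\{x,y\})+p_x(p_x+p_y).$$
Then $\sum_x\eta_{xx}\leq2\theta$ and $\sum_{x,y}p_y\eta_{xy}\leq3\theta$. An event $F$ determined by $(\tau(x),\tau(y))$ agrees with an event of $\sigma(X_2^\infty)$ unless $X_1\in\{x,y\}$. Therefore
\begin{equation}\label{eq:onestep}
|\pr(X_0=x,F)-p_x\pr(F)|\leq\eta_{xy}.
\end{equation}

Put $r_x(n)=\pr(\tau(x)>n)$. By stationarity, $r_x(n)-r_x(n+1)=\pr(X_0=x,\tau(x)>n)$, which is within $\eta_{xx}$ of $p_xr_x(n)$. Solving this recursion, and using $|e^{-p_x}-1+p_x|\leq\eta_{xx}$, gives
\begin{equation}\label{eq:geom}
|r_x(n)-e^{-np_x}|\leq\frac{2\eta_{xx}}{p_x},\qquad
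|\pr(X_0=x,\tau(x)>n)-p_xe^{-np_x}|\leq3\eta_{xx}.
\end{equation}

(a) Take $n=\lfloor u/p_x\rfloor$ and sum over $x$ to get $\sup_u|\pr(\alpha>u)-e^{-u}|\leq C\theta$. Thus $\pr(|\log\alpha|>y)\leq2e^{-y}+C\theta$, which proves the second claim because $\theta\leq C\ell^{-2}$. For the other two, integrate the tails of $\log\alpha$. Use the estimates just obtained for $|y|\leq C\ell$, and the fact that $\log\alpha$ is moderate for $|y|>C\ell$, with $C$ large. This gives $\ep\log\alpha=\ep\log\Ex+O(\ell\theta+1/N)$ and
$$\ep\log^2(\alpha/\ha)\leq\int_{2\log\ell}^\infty2y\,\pr(|\log\alpha|>y)\,dy\leq o(1)+C\ell^2\theta\to0 .$$

(b) The probability in the second part of (\ref{eq:geom}) equals $\pr(\tau(x)=n+1)$. So the point masses of $\tau(x)$ and $\lceil\Ex/p_x\rceil$ differ by at most $4\eta_{xx}$. For any $M\geq1$ it follows that $\operatorname{tv}(x)\leq CM\eta_{xx}/p_x+e^{-M}$. By (\ref{eq:onestep}), conditioning adds at most $\eta_{xx}/p_x$. Average over $x$, let $\ell\to\infty$, and then let $M\to\infty$.

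(c) For $x\neq y$ let $r(n,n')=\pr(\tau(x)>n,\tau(y)>n')$. Stationarity and (\ref{eq:onestep}) give
$$|r(n+1,n'+1)-(1-p_x-p_y)r(n,n')|\leq\eta_{xy}+\eta_{yx}.$$
Also $(p_x+p_y)^2\leq\eta_{xy}+\eta_{yx}$. For $n\leq n'$, iteration from $r(0,n'-n)=r_y(n'-n)$ yields
$$|r(n,n')-e^{-np_x-n'p_y}|\leq2n(\eta_{xy}+\eta_{yx})+2\eta_{yy}/p_y .$$
Apply this with $p_x\geq p_y$, $n=\lfloor u/p_x\rfloor$ and $n'=\lfloor u/p_y\rfloor$. Together with (\ref{eq:geom}), it gives
$$p_xp_y|\ep\zeta_x\zeta_y|\leq2u(p_y\eta_{xy}+p_x\eta_{yx})+C(p_y\eta_{xx}+p_x\eta_{yy}).$$
These bounds sum to at most $C(1+u)\theta$. The terms with $x=y$ contribute at most $\theta$.
\end{proof}

Since $\ep(-\log p(X_0))=H_\ell$, this already proves Theorem \ref{thm:main}(a).

\subsection{Mean and variance of the information}

Let $I_n=-\log\pr(Z_1^n)$ and $\Past=\sigma(Z_{-\infty}^0)$. We use the following theorem of Maxwell and Woodroofe \cite{mw}. Suppose that $(Z_i)$ is stationary and ergodic, and that $\Gamma_n=\sum_{j=1}^nf(Z_{-\infty}^j)$ with $f$ centred and square integrable. If $\sum_nn^{-3/2}\|\ep(\Gamma_n|\Past)\|_2<\infty$, then $\ep\Gamma_n^2/n$ has a finite limit $v$, and $\Gamma_n/\sqrt n\cond N(0,v)$.

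\begin{lemma}\label{lem:info}\mbox{}
\begin{enumerate}
\item[(a)] The sequence $d_n=H_n-nH$ increases to a finite limit $d_\infty$.
\item[(b)] The limit $V$ exists, and $\var\ep(I_n|\Past)=O(\log n)$.
\item[(c)] The variables $Y_n=(I_n-nH)/\sqrt{1+nV}$ satisfy $\sup_n\ep(|Y_n|-y)^+=o(1/y)$ as $y\to\infty$. Their squares are uniformly integrable if $V>0$ or $\sum_nn\beta(n)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi(y)=\sum_{j\geq y}(\beta(j)+2^{-j})=o(1/y)$. Call a family of variables \emph{thin} if its members satisfy $\ep(|Y|-y)^+\leq C\Psi(y/C)$ for all $y\geq0$, with one constant $C$. A thin family has tails $o(y^{-2})$, so it is bounded in $L^{3/2}$. Its squares are uniformly integrable if $\sum n\beta(n)<\infty$, since $\Psi$ is then integrable. Thinness is preserved by adding two families, and by taking conditional expectations, convex combinations and weak limits in $L^{3/2}$. Splitting at level $n^2$ shows that
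\begin{equation}\label{eq:thin}
\mbox{a thin sequence with $L^4$ norms $O(n)$ has second moments $O(\log n)$.}
\end{equation}

Put $c_0=\log(2|\A|)$ and $I_{a,b}=-\log\pr(Z_{a+1}^b|Z_{b+1}^n)$, omitting symbols with index above $n$. Counting words gives $\pr(I_{a,a+r}>c_0r+y)\leq2^{-r}e^{-y}$.

First we show that $i_n=\log\big(\pr(Z_1^n|\Past)/\pr(Z_1^n)\big)$ is thin. Its lower tail is exponential, because $\ep e^{-i_n}\leq1$. For the upper tail,
$$i_n\leq\log\frac{\pr(Z_{r+1}^n|\Past)}{\pr(Z_{r+1}^n)}+I_{0,r}.$$
The fraction is the density of a joint law with respect to the product of its marginals. It therefore exceeds $2$ with probability at most $2\beta(r)$. Hence $\pr(i_n>\log2+c_0r)\leq2\beta(r)+2^{-r}$, as required. Since $\ep i_n=d_n$ and $H_{n+1}-H_n\geq H$, part (a) follows.

Next we show that $\ep(I_n|\Past)-\ep I_n$ is thin. Write $I_n=I_{0,r}+I_{r,2r}+I_{2r,4r}+\cdots$. The term $I_{m,2m}$ is a function of $Z_{m+1}^\infty$, so truncating it at $c_0m$ gives
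$$\|\ep(I_{m,2m}|\Past)-\ep I_{m,2m}\|_1\leq2c_0m\beta(m)+2^{1-m}.$$
Truncate $I_{0,r}$ at $c_0r$ as well, and use the monotonicity of $\beta$. We obtain
$$\ep\big(|\ep(I_n|\Past)-\ep I_n|-c_0r\big)^+\leq C\Psi(r/2).$$

Now let
$$\Gamma_n=I_n-i_n-nH=\sum_{j=1}^n\big(-\log\pr(Z_j|Z_{-\infty}^{j-1})-H\big).$$
The summands are centred and have all moments. So $\Gamma_n$, $I_n$ and $i_n$ have $L^4$ norms $O(n)$. By the last two paragraphs $\ep(\Gamma_n|\Past)$ is thin, and (\ref{eq:thin}) shows that the Maxwell--Woodroofe theorem applies. As $\ep i_n^2=O(\log n)$, we obtain (b) with $V=v$. If $V>0$, then $Y_n$ converges in law and its second moment converges to that of the limit. Hence the $Y_n^2$ are uniformly integrable, which gives (c) in this case.

Suppose that $V=0$. Let $f^*$ be a weak limit point in $L^{3/2}$ of $f_n^*=n^{-1}\sum_{j=0}^{n-1}\ep(\Gamma_j|\Past)$. It is thin and $\Past$-measurable. With $T$ the shift by one symbol,
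$$\ep(\Gamma_1+f_n^*\circ T-f_n^*|\Past)=n^{-1}\ep(\Gamma_n|\Past)\to0\quad\mbox{in }L^{3/2}.$$
Thus $M_n=\Gamma_n+f^*\circ T^n-f^*$ is a martingale with stationary increments. The Cauchy--Schwarz and Burkholder inequalities give
$$\sqrt n\,\ep|M_1|\leq\ep\Big(\sum_{j=1}^n(M_j-M_{j-1})^2\Big)^{1/2}\leq C\|M_n\|_{3/2}=o(\sqrt n).$$
So $M_n=0$, and $Y_n=i_n+f^*-f^*\circ T^n$ is thin.
\end{proof}

\subsection{Asymptotic independence from the past}

Let $\ha_t(x)$ be the clipped value of $p_xa_t(x)$, and put $\ha_t=\ha_t(X_t)$. Each $\ha_t(x)$ is known at time $t-1$. Nevertheless, when the word is chosen at random, it behaves like an independent exponential variable.

\begin{lemma}\label{lem:ages}
Let $\phi_x$ be continuously differentiable functions on $(0,\infty)$ with $\ep\phi_x(\Ex)=0$ and $|u\phi_x'(u)|\leq1+|\log u|$. Uniformly over such families,
$$\sum_xp_x\phi_x(\ha_t(x))=o_4(1),\qquad\ep_{t-1}\phi_{X_t}(\ha_t)=o_4(1).$$
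Also, $\ep_{t-1}w(X_t)-\ep(w(X_t)|X_{t-1})=o_4(1)$, uniformly over functions with $|w|\leq1$.
\end{lemma}

\begin{proof}
Take $t=0$. We have $|\phi_x(u)|\leq C(1+|\log u|)^2$. By Lemma \ref{lem:exp}(a) and Jensen's inequality, all three expressions are bounded in $L^8$. It is therefore enough to prove convergence in $L^1$.

Let $z$ be the word formed by the $r$ symbols preceding block $0$. The conditional mutual information of $X_0$ and $\F_{-1}$ given $z$ is $H_{\ell+r}-H_r-\ell H\leq d_\infty-d_r$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\ep\sum_x\big|\pr(X_0=x|\F_{-1})-\pr(X_0=x|z)\big|\leq\sqrt{2(d_\infty-d_r)}.
\end{equation}
The choice $r=\ell$ proves the last assertion.

The first two expressions have the form $\sum_x\pi_x\phi_x(\ha_0(x))$, with $\pi_x=p_x$ or $\pi_x=\pr(X_0=x|\F_{-1})$. Since $\phi_x(\alpha)=\int_0^\infty\phi_x'(u)(\I(\alpha>u)-e^{-u})\,du$, their $L^1$ norms are at most
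$$\int_0^\infty\frac{1+|\log u|}{u}\,\sup_{|w_x|\leq1}\ep\Big|\sum_x\pi_xw_x\big(\I(\ha_0(x)>u)-e^{-u}\big)\Big|\,du .$$
By Lemma \ref{lem:exp}(a), the supremum is at most $C\min(u,1/u)$. So we need only show that it tends to zero for each fixed $u$. For large $\ell$ the clipping has no effect on the indicator, and Lemma \ref{lem:exp}(c) settles the case $\pi_x=p_x$.

In the other case, fix $r$ and use (\ref{eq:pinsker}) to replace $\pi_x$ by $\pr(X_0=x|z)$. For each of the finitely many possible values $z_0$ of $z$, we have $\pr(X_0=x|z=z_0)\leq p_x/\pr(z=z_0)$. Thus Lemma \ref{lem:exp}(c) applies to each value separately. Let $\ell\to\infty$ and then $r\to\infty$.
\end{proof}

\subsection{The contribution of one block}

For real $t$, define
$$g_t(p,\alpha)=\I_K(t)\log\alpha-\int_0^\infty\I_K(t+b/p)\log(1+\alpha/b)\,e^{-b}\,db .$$
The first term will represent the contribution of block $t$ itself. The second will represent its effect on the next appearance of the same word. Since $\ep\log(1+\Ex/b)=e^b\int_b^\infty e^{-u}u^{-1}du$, we have
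$$h_t(p):=\ep g_t(p,\Ex)=-\gamma\I_K(t)-\omega_t(p).$$
Put $v_t(p)=\var g_t(p,\Ex)$ and $\lambda_t=k/\max(k,|t|)$. Then $\sum_{t\in\zee}\lambda_t^2\leq Ck$ and $\lambda_{t\pm1}\leq2\lambda_t$.

\begin{lemma}\label{lem:g}
Uniformly in $p$ and $k$,
\begin{gather}
|g_t(p,\alpha)|\leq C\lambda_t(1+|\log\alpha|),\qquad|\alpha\,\partial_\alpha g_t(p,\alpha)|\leq2\lambda_t,\label{eq:gbound}\\
\sum_{t\in\zee}v_t(p)=\frac{k\pi^2}{6}-\sum_{t\in\zee}\omega_t(p)^2+O(1).\label{eq:vsum}
\end{gather}
\end{lemma}

\begin{proof}
The bounds (\ref{eq:gbound}) are clear for $|t|\leq k$, and $g_t=0$ for $t>k$. For $t<-k$, the integral runs over an interval of length $pk$ starting at $b_0=p|t|$. Its integrand is decreasing, so
$$|g_t|\leq\lambda_tb_0e^{-b_0}\log(1+\alpha/b_0),\qquad|\alpha\,\partial_\alpha g_t|\leq\lambda_tb_0e^{-b_0}.$$
Now use $\log(1+\alpha/b_0)\leq\log(1+\alpha)+\log(1+1/b_0)$.

For (\ref{eq:vsum}), put $\varphi(u)=\log u+\gamma$ and $F(\alpha,b)=e^{-b}(\varphi(\alpha+b)-\varphi(b))$. Then
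$$v_t(p)+\omega_t(p)^2=\ep\Big(\I_K(t)\varphi(\Ex)-\int_0^\infty\I_K(t+b/p)F(\Ex,b)\,db\Big)^2 .$$
As a function of $t$, the bracket has supremum and total variation at most $C(1+|\log\Ex|)$. So the sum over integers $t$ differs by $O(1)$ from the integral over real $t$. That integral equals
$$k\,\ep\varphi(\Ex)^2+2\int_0^\infty(k-y/p)^+\,\ep\Big[\int_0^\infty F(\Ex,b)F(\Ex,b+y)\,db-\varphi(\Ex)F(\Ex,y)\Big]dy .$$
Substituting $b'=\Ex+b$, the first term in square brackets has expectation
$$e^{-y}\iint_{0<b<b'}e^{-b-b'}\big(\varphi(b')-\varphi(b)\big)\big(\varphi(b'+y)-\varphi(b+y)\big)\,db\,db'
=e^{-y}\cov\big(\varphi(\Ex),\varphi(\Ex+y)\big).$$
The second term has the same expectation, because $\ep\varphi(\Ex)=0$. Only $k\,\ep\varphi(\Ex)^2=k\pi^2/6$ remains.
\end{proof}

Let
$$G_t=g_t(p(X_t),\ha_t),\qquad m_t=G_t-h_t(p(X_t)).$$
Lemmas \ref{lem:exp}(a), \ref{lem:ages} and \ref{lem:g} show that $m_t/\lambda_t$ is moderate and that
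\begin{equation}\label{eq:m}
\|m_t\|_4\leq C\lambda_t,\qquad\ep_{t-1}m_t=o_4(\lambda_t).
\end{equation}
For fixed $k$ and $\ell$, these variables vanish for $t>k$ and decay exponentially as $t\to-\infty$. The series formed from them below therefore converge absolutely.

The next proposition is the main step.

\begin{proposition}\label{prop:approx}
Let $\xi_t=\log(p(X_t)A_t)$ and $\Xi=\sum_{t=1}^k\xi_t$. Then
$$\Xi-\ep\Xi=\sum_{t\leq k}(G_t-\ep_{t-2}G_t)+o_2(\sqrt k).$$
\end{proposition}

\begin{proof}
\emph{Step 1: sequences.} For a random sequence $u=(u(j))_{j\geq0}$ which is a function of $X=(X_t)$, write $|u|=\sum_j|u(j)|$. Let $[u]_t$ be $\sum_j\I_K(t+j)u(j)$, with $u$ evaluated on the process shifted by $t$ blocks. For two such sequences, stationarity gives
\begin{equation}\label{eq:young}
\sum_{t\in\zee}\ep\big|[u]_t[u']_t\big|\leq\ep\Big(|u'|\sum_j|u(j)|\sum_t\I_K(t+j)\Big)=k\,\ep\big(|u|\,|u'|\big).
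\end{equation}

We allow blank positions in a sequence of blocks. A blank matches no word, and its value of $\xi$ is zero. Suppose that we fill a blank at time $0$ with a word of probability $p$, whose nearest other appearances are at $-a$ and $b$. Only $\xi_0$ and $\xi_b$ change. With $\mathbf e_j$ the $j$th unit sequence, the change in $(\xi_j)_{j\geq0}$ is
$$c(p,a,b)=\log(pa)\,\mathbf e_0-\log(1+a/b)\,\mathbf e_b .$$
We use the two bounds
\begin{equation}\label{eq:cost}
|c|\leq1+|\log p|+2\log a,\qquad|c|\leq1+2|\log pa|+|\log pb|.
\end{equation}
Define also
$$g(p,\alpha)=\ep\big(\log\alpha\;\mathbf e_0-\log(1+\alpha/\Ex)\,\mathbf e_{\lceil\Ex/p\rceil}\big).$$
Put $g^+=g(p(X_0),\ha_0)$ and $g^-=\sum_xp_xg(p_x,\ha_0(x))$. Then $[g^+]_t=G_t$ and $[g^-]_t=\sum_xp_xg_t(p_x,\ha_t(x))$.

\medskip
\emph{Step 2: replacing the future.} Let $X'$ be an independent copy of $X$, and use primes for quantities computed from it. Evaluate $\Xi$ on the spliced sequence $(\ldots,X_{t-1},X_t,X'_{t+1},X'_{t+2},\ldots)$, average over $X'$, and call the result $\Xi_t$. It is $\F_t$-measurable, and $\Xi_k=\Xi$.

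For fixed $k$ and $\ell$, we have $\Xi_t\to\ep\Xi$ in $L^2$ as $t\to-\infty$. Indeed, for $j>t$ the spliced value of $\xi_j$ equals $\xi'_j$ unless $A'_j\geq j-t$. The difference is always at most $\log A'_j+\log a_{t+1}(X'_j)$, which is bounded in $L^4$ uniformly in $t$.

The sequences spliced at $t$ and at $t-1$ differ only at position $t$. Comparing each with the sequence that has a blank there, we get $\Xi_t-\Xi_{t-1}=[\delta^+-\delta^-]_t$, where
$$\delta^\pm=\ep\big(c(p(Y),a_0(Y),\tau'(Y))\,\big|\,X\big),$$
with $Y=X_0$ for $\delta^+$ and $Y=X'_0$ for $\delta^-$. We claim that
\begin{equation}\label{eq:delta}
|\delta^\pm-g^\pm|=o_2(1).
\end{equation}

Write $p=p(Y)$, $\alpha=pa_0(Y)$ and $b=\tau'(Y)$. Given $(X,Y)$, the law of $b$ is one of the two laws in Lemma \ref{lem:exp}(b). So we can construct $\Ex$, independent of $(X,Y)$, with $b=\lceil\Ex/p\rceil$ outside an event of probability $o(1)$. Consider
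$$\big|c(p,a_0(Y),b)-\log\ha\;\mathbf e_0+\log(1+\ha/\Ex)\,\mathbf e_{\lceil\Ex/p\rceil}\big| .$$
When $b=\lceil\Ex/p\rceil$, this is at most $2|\log(\alpha/\ha)|+\log(1+\theta/\Ex)=o_2(1)$. Its square is uniformly integrable, by the second bound in (\ref{eq:cost}) and Lemma \ref{lem:exp}(a). Hence it is $o_2(1)$, and conditioning on $X$ proves (\ref{eq:delta}).

Set $\varepsilon=\delta^+-\delta^--g^++\ep_{-2}g^+$ and $\varepsilon_t=[\varepsilon]_t$. The error in the proposition is exactly $\sum_{t\leq k}\varepsilon_t$. The sequence $\varepsilon$ is $\F_0$-measurable, and $|\varepsilon|$ is moderate by (\ref{eq:cost}) and Lemma \ref{lem:mix}(b).

By Lemma \ref{lem:ages}, $[g^-]_t=\ep h_t(p(X_t))+o_2(\lambda_t)$. The same expansion holds for $\ep_{t-2}G_t$, by (\ref{eq:m}) and (\ref{eq:mix}). Combining these facts with (\ref{eq:young}) and (\ref{eq:delta}) gives
\begin{equation}\label{eq:diag}
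\sum_{t\leq k}\ep\varepsilon_t^2=o(k).
\end{equation}

\medskip
\emph{Step 3: the cross terms.} Expand the square of $\sum_{t=-n}^k\varepsilon_t$, condition the terms later than $t$ on $\F_t$, and let $n\to\infty$. This gives
\begin{equation}\label{eq:dr}
\ep\Big(\sum_{t\leq k}\varepsilon_t\Big)^2\leq\sum_{t\leq k}\ep\varepsilon_t^2
+2\sum_{t\leq k}\ep\Big|\varepsilon_t\big(\ep_t\Xi-\Xi_t-(\ep_t-\ep_{t-1})G_{t+1}\big)\Big| .
\end{equation}
The terms containing $G_{t+1}$ contribute $o(k)$, by (\ref{eq:diag}), Cauchy--Schwarz and $\|G_t\|_2\leq C\lambda_t$.

To handle $\ep_t\Xi-\Xi_t$, let $\Delta_n$ be the change in $(\xi_j)_{j\geq0}$ when positions $1,\ldots,n$ are blank and we restore position $n$. This is the sequence
$$c\big(p(X_n),\,n-1+a_1(X_n),\,S_n\big)$$
moved $n$ places to the right. It is a function of $(X_{-\infty}^0,X_n^\infty)$. By telescoping, $\xi_j=\sum_{n=1}^j\Delta_n(j)$ for $j\geq1$. Let $\widetilde\Delta_n$ be the same function of the sequence spliced at $0$, and put $R_n=\ep_0\Delta_n-\ep_0\widetilde\Delta_n$. Then
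$$\ep_t\Xi-\Xi_t=\sum_{n\geq1}[R_n]_t .$$

The second bound in (\ref{eq:cost}) and Lemma \ref{lem:exp}(a) give $\ep|R_1|^2\leq C$. By (\ref{eq:young}), (\ref{eq:diag}) and Cauchy--Schwarz, $R_1$ contributes $o(k)$ to (\ref{eq:dr}).

For $n\geq2$, the first bound in (\ref{eq:cost}) and Lemma \ref{lem:mix}(b) show that $|\Delta_n|/\log(2n)$ is moderate under both $P_{n-1}$ and $\widetilde P_{n-1}$. Since $|\varepsilon|$ and the signs of the $R_n(j)$ are $\F_0$-measurable, Lemma \ref{lem:mix}(c) gives
$$\ep\big(|\varepsilon|\,|R_n|\big)=\int|\varepsilon|\sum_j\operatorname{sgn}(R_n(j))\,\Delta_n(j)\,d(P_{n-1}-\widetilde P_{n-1})\leq o(1)\,n^{-3/2}\log(2n).$$
These bounds are summable in $n$. By (\ref{eq:young}), all the terms with $n\geq2$ together contribute $o(k)$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

We use McLeish's Central Limit Theorem \cite{mcleish} in the following form. If $(D_{n,t})_t$ are martingale differences for each $n$, with $\max_t|D_{n,t}|\to0$ in $L^2$ and $\sum_tD_{n,t}^2\to1$ in probability, then $\sum_tD_{n,t}\cond N(0,1)$. It applies to our infinite rows after a negligible tail is discarded.

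\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: reduction.} Let $L_t$ be $\I_K(t)\bar J_t+h_t(p(X_t))$ minus its mean. It is a function of $X_t$, and $\var\sum_tL_t$ is the last term of (\ref{eq:sigma}). Put
$$Q_t=m_t+L_t-\ep_{t-2}(m_t+L_t).$$
Lemma \ref{lem:info}(c) gives $\pr(|J_0|>sy)=o(y^{-2})$ uniformly in $\ell$. As $k\to\infty$, it follows that
$$\ep|J_0-\bar J_0|=o(s/\sqrt k),\qquad\ep\bar J_0^4=o(s^4k).$$
Hence $L_t/\lambda_t$ is moderate, and
\begin{equation}\label{eq:moments}
\|L_t\|_{3/2}\leq Cs\lambda_t,\qquad\sum_t\ep Q_t^4=o(s^4k^2).
\end{equation}
For $u\leq t$, (\ref{eq:mix}) bounds the covariance of $\ep_{u-2}\bar J_u$ and $\ep_{t-2}\bar J_t$ by $o(1)(t-u+1)^{-3/2}$. So $\sum_{t=1}^k\ep_{t-2}\bar J_t$ has variance $o(k)$. Since $\log A_t=\xi_t+J_t+\ell H$, Proposition \ref{prop:approx} gives
\begin{equation}\label{eq:reduce}
W-\ep W=\sum_tQ_t+\sum_{t=1}^k\big(J_t-\bar J_t-\ep(J_t-\bar J_t)\big)+o_2(\sqrt k).
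\end{equation}
The second sum is $o_1(s\sqrt k)$.

\medskip
\emph{Step 2: the size of $\sigma$.} By (\ref{eq:mix}), the covariances of $L_t$ and $L_u$ with $|t-u|\geq2$ have total $o(k)$. Thus (\ref{eq:vsum}) gives
\begin{equation}\label{eq:sigma2}
\sigma^2=\sum_t\sigma_t+o(k),\qquad\mbox{where }\sigma_t=\ep\big(v_t(p(X_t))+L_t^2+2L_tL_{t+1}\big).
\end{equation}
Suppose that $V>0$. Lemma \ref{lem:info} gives $\var J_0\sim\ell V$, $\|J_0-\bar J_0\|_2=o(\sqrt\ell)$ and $\cov(J_0,J_1)=O(\sqrt{\ell\log\ell})$. As $|h_t|\leq C\lambda_t$ and $v_t\leq C\lambda_t^2$, equation (\ref{eq:sigma2}) yields $\sigma^2\sim k\ell V$. This is part (b). If $V=0$, then $s=1$ and $\sigma^2\geq k(\pi^2/6-1)$. In both cases $s^2k=O(\sigma^2)$.

\medskip
\emph{Step 3: a law of large numbers.} Put $\Pi_t=Q_t^2+2Q_tQ_{t+1}$. We show that
\begin{equation}\label{eq:lln}
\sum_t\Pi_t=\sigma^2+o_1(s^2k).
\end{equation}
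The variables $\Pi_t-\ep_{t-2}\Pi_t$ are orthogonal when their indices differ by at least $3$. By (\ref{eq:moments}), their sum is $o_2(s^2k)$. So it suffices to prove that $\ep_{t-2}\Pi_t=\sigma_t+o_1(s\lambda_t^2)$.

In $\Pi_t$ we may replace each $Q_u$ by $m_u+L_u$, with error $o_1(s\lambda_t^2)$. Indeed, products containing $\ep_{u-2}L_u$ are controlled by (\ref{eq:mix}). Those containing $\ep_{u-2}m_u$ are controlled by (\ref{eq:m}), (\ref{eq:moments}) and H\"older's inequality with exponents $4$ and $4/3$. Four terms remain.
\begin{enumerate}
\item Lemma \ref{lem:ages}, applied to a constant multiple of $((g_t-h_t)^2-v_t)/\lambda_t^2$, gives $\ep_{t-1}m_t^2=\ep_{t-1}v_t(p(X_t))+o_1(\lambda_t^2)$. By (\ref{eq:mix}), $\ep_{t-2}m_t^2=\ep v_t(p(X_t))+o_1(\lambda_t^2)$.
\item By (\ref{eq:mix}), $\ep_{t-2}(L_t^2+2L_tL_{t+1})$ is within $o_1(\lambda_t^2)$ of its mean.
\item By (\ref{eq:m}) and H\"older's inequality, $\ep_t\big((m_t+L_t)m_{t+1}\big)=o_1(s\lambda_t^2)$.
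\item Consider $m_t(L_t+L_{t+1})$. Clipping $L_t$ and $L_{t+1}$ at $\pm Ms\lambda_t$ changes them by at most $CM^{-1/8}s\lambda_t$ in $L^{4/3}$. It is therefore enough to treat $m_tw(X_t)$ and $m_tw(X_{t+1})$ with $|w|\leq M$ for fixed $M$, and then let $M\to\infty$. Lemma \ref{lem:ages} gives $\ep_{t-1}(m_tw(X_t))=o_1(\lambda_t)$. Its last assertion shows that $\ep_tw(X_{t+1})$ is within $o_4(1)$ of a function of $X_t$ bounded by $M$. So also $\ep_{t-1}(m_tw(X_{t+1}))=o_1(\lambda_t)$.
\end{enumerate}
This proves (\ref{eq:lln}).

\medskip
\emph{Step 4: the martingale.} Let $\rho_t=\ep_{t-1}Q_t$ and $D_t=Q_t-\rho_t+\rho_{t+1}$. Since $\ep_{t-1}Q_{t+1}=0$, the $D_t$ are martingale differences, and $\sum_tD_t=\sum_tQ_t$. Squaring $D_t+\rho_t=Q_t+\rho_{t+1}$ and summing gives
$$\sum_tD_t^2=\sum_t\Pi_t-2\sum_tQ_t(Q_{t+1}-\rho_{t+1})-2\sum_tD_t\rho_t .$$
The last two sums have orthogonal terms, so they are $o_2(s^2k)$ by (\ref{eq:moments}). Thus $\sum_tD_t^2/\sigma^2\to1$ in probability. Also $\ep\max_tD_t^4\leq C\sum_t\ep Q_t^4=o(\sigma^4)$. McLeish's theorem and (\ref{eq:reduce}) give the Central Limit Theorem.

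Finally, under the assumptions of part (c), Lemma \ref{lem:info}(c) gives $\|J_0-\bar J_0\|_2=o(s)$. By (\ref{eq:mix}), the second sum in (\ref{eq:reduce}) then has variance at most $3k\|J_0-\bar J_0\|_2^2+o(k)=o(\sigma^2)$. Since $\ep(\sum_tQ_t)^2=\sum_t\ep\Pi_t\sim\sigma^2$, we obtain $\var W\sim\sigma^2$.
\end{proof}

\section{Independence and equidistribution}\label{sec:iid}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
For IID symbols $V=\var(-\log\pr(Z_1))$, which vanishes exactly when the letters are equidistributed. Part (a) follows from Theorem \ref{thm:main}(b).

In the equidistributed case every word has probability $p=|\A|^{-\ell}$, and the last term of (\ref{eq:sigma}) is zero. The function $t\mapsto\omega_t(p)^2$ has total variation at most $4$. Hence
$$\sum_{t\in\zee}\omega_t(p)^2=\int\omega_t(p)^2\,dt+O(1)=\ep\big(k-|B-B'|/p\big)^++O(1)=k\kappa(kp)+O(1).$$
This proves (b).

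If (\ref{eq:johnson}) holds, the convergence of types theorem forces $\sigma^2\sim k\pi^2/6$. By (a) and (b), the letters are then equidistributed and $\kappa(kp)\to0$, so $kp\to0$. Conversely, suppose that these conditions hold. Then $\sigma^2\sim k\pi^2/6$ and $\theta=2p$. By Theorem \ref{thm:main}(a), the centring in (\ref{eq:johnson}) differs from $\ep W$ by $O(k\ell p)=o(\sqrt k)$.
\end{proof}

\section{Sharpness of the mixing condition}\label{sec:sharp}

We add to a sequence of fair bits rare stretches in which each symbol also displays an earlier bit. A block inside such a stretch takes much longer than usual to return. We arrange that a single stretch outweighs the fluctuations of all the other blocks. Time now runs in its original direction.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Replace $\psi(n)$ by the smaller function $\inf_m\psi(m)\max(1,n/m)$, which still tends to infinity. We may thus assume that $\psi(n)$ is non-decreasing and $\psi(n)/n$ is non-increasing.

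\medskip
\emph{Step 1: construction.} We shall choose large integers $\ell_j$ recursively, with $\ell_{j+1}\geq2\ell_j$. Define $q_j=2^{-r_j}$, with $r_j$ an integer, and $k_j$ by
$$q_j\leq\psi(\ell_j)\ell_j^{-3}<2q_j,\qquad k_j=\lfloor1/(18\ell_jq_j)\rfloor .$$
For large $\ell_j$ we have $2\leq r_j\leq\ell_j$. Also $\ell_jq_j\leq C/\ell_j$, while $k_j\to\infty$ and $k_j=o(\ell_j^2)$ as $\ell_j\to\infty$.

Let $(U_i)$ be independent fair bits. A \emph{$j$-marker} is an appearance in $(U_i)$ of the word $10\cdots0$ of length $r_j$. Let $\chi_j(i)$ be the indicator that a $j$-marker ends in $(i-2\ell_j,i]$. Put
$$Z_i^{(j)}=\Big(U_i,\ \sum_{m\leq j}\chi_m(i)U_{i-2\ell_m}\bmod2\Big),\qquad Z=Z^{(\infty)}.$$
Almost surely only finitely many summands are non-zero at each $i$. The $m$th summand depends only on $U_{i-3\ell_m}^i$.

The past $Z_{-\infty}^0$ is a function of $U_{-\infty}^0$. The future $Z_{n+1}^\infty$ agrees with a function of $U_1^\infty$ unless, for some $j$ with $3\ell_j>n$, a $j$-marker ends in $(-2\ell_j,3\ell_j]$. Therefore
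$$\beta(n)\leq10\sum_{3\ell_j>n}\ell_jq_j\leq\frac{30\psi(n)}{n}\sum_{3\ell_j>n}\frac1{\ell_j}=O\big(\psi(n)n^{-2}\big).$$

\medskip
\emph{Step 2: the effect of one stage.} Fix $\ell_1,\ldots,\ell_{j-1}$, and let $\ell=\ell_j\to\infty$, with $k=k_j$ and $q=q_j$. Use the superscripts $-$ and $+$ for quantities computed from $Z^{(j-1)}$ and $Z^{(j)}$.

The symbol $Z_i^-$ includes $U_i$, and is a function of $U_{i-d}^i$ for a fixed $d$. So $Z^-$ is finitely dependent, and its words of length $n$ have probabilities between $2^{-n-d}$ and $2^{-n}$. For this process $V=0$, the $J_t$ are bounded, and $\sigma^2=O(k)=o(\ell^2)$. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:minus}
(W^--\ep W^-)/\ell\to0\quad\mbox{in probability.}
\end{equation}

Call block $t$ \emph{touched} if a $j$-marker ends in block $t-2$, $t-1$ or $t$. This has probability at most $3\ell q$, and $X_t^+=X_t^-$ if $t$ is not touched. Call $t$ \emph{bad} if one of the blocks $t$, $t+S_t^+$ and $t+S_t^-$ is touched. If $t$ is not bad, then $S_t^+=S_t^-$. The events $\{S_{-n}^\pm=n\}$, $n\geq1$, are disjoint, so stationarity gives
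$$\pr(t+S_t^\pm\mbox{ is touched})=\sum_{n\geq1}\pr(S_{-n}^\pm=n,\ 0\mbox{ is touched})\leq3\ell q .$$
The expected number of bad $t\in[1,k]$ is thus at most $9k\ell q\leq1/2$. In particular,
\begin{equation}\label{eq:atom}
\pr(W^+=W^-)\geq1/2 .
\end{equation}

Call block $t$ \emph{full} if a $j$-marker ends in block $t-1$. Then $\chi_j=1$ throughout block $t$. Markers at two different positions are either independent or mutually exclusive. By Bonferroni's inequality, some block in $[1,k]$ is full with probability at least $k\ell q-(k\ell q)^2/2$, which exceeds $1/20$ for large $\ell$.

The following three statements hold with probability $1-o(1)$.
\begin{enumerate}
\item At most $\sqrt\ell$ indices in $[1,k]$ are bad. This follows from Markov's inequality.
\item For every $t\in[1,k]$, we have $S_t^-\leq\ell^32^\ell$ and $S_t^+\geq\ell^{-3}2^\ell$. Indeed, Kac's lemma \cite{kac}, which states that $\ep(S_t|X_t=x)=1/p_x$, gives $\ep S_t^-\leq2^{\ell+d}$. Comparing first coordinates gives $\pr(S_t^+\leq n)\leq n2^{-\ell}$. Now use $k=o(\ell^2)$.
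\item Every full block $t\in[1,k]$ has $S_t^+>2^{3\ell/2}$. To see this, add the bits $U_i$ of block $t-2$ to the second coordinates of $X_t^-$. For $\ell\geq d$ the resulting word is uniform on $4^\ell$ values, and it equals $X_t^+$ when $t$ is full. It is independent of $X_{t+n}^+$ for $n\geq4$. Hence
$$\pr(t\mbox{ is full},\ S_t^+\leq2^{3\ell/2})\leq3\cdot2^{-\ell}+2^{-\ell/2}.$$
\end{enumerate}
If these statements hold and some block in $[1,k]$ is full, then for large $\ell$
\begin{equation}\label{eq:jump}
W^+-W^-\geq\tfrac12\ell\log2-3\log\ell-6\sqrt\ell\log\ell\geq\ell/3 .
\end{equation}

\medskip
\emph{Step 3: choice of parameters.} Write $c_j=\ep W^-$. By (\ref{eq:minus})--(\ref{eq:jump}), every sufficiently large $\ell_j$ satisfies
$$\pr(|W^+-c_j|\leq\ell_j/j)\geq0.45,\qquad\pr(W^+-c_j\geq\ell_j/4)\geq0.04 .$$
Having chosen $\ell_j$, pick $n_j$ so that, with probability at least $0.995$, all the returns defining $W^+$ are complete within the first $n_j$ symbols. Require each later $\ell_m$ to be so large that $2n_j\ell_mq_m\leq0.005\cdot2^{j-m}$. This imposes finitely many conditions at each stage. The statistic $W$ of the final process, with parameters $(\ell_j,k_j)$, then equals $W^+$ with probability at least $0.99$. Hence
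\begin{equation}\label{eq:two}
\pr(|W-c_j|\leq\ell_j/j)\geq0.44,\qquad\pr(W-c_j\geq\ell_j/4)\geq0.03 .
\end{equation}

Suppose that $(W-a_j)/b_j\cond N(0,1)$. The normal density is bounded, so the first inequality forces $b_j=O(\ell_j/j)$. Then $(W-a_j)/\ell_j\to0$ in probability. This contradicts (\ref{eq:two}), which for large $j$ places a fixed positive mass on each of two sets at distance at least $\ell_j/5$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abadi} M.~Abadi and A.~Galves. A version of Maurer's conjecture for stationary $\psi$-mixing processes. \emph{Nonlinearity}, 17:1357--1366, 2004.

\bibitem{coron} J.-S.~Coron and D.~Naccache. An accurate evaluation of Maurer's universal test. In \emph{Selected Areas in Cryptography 1998}, Lecture Notes in Computer Science 1556, pages 57--71. Springer, 1999.

\bibitem{dedecker} J.~Dedecker and E.~Rio. On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36:1--34, 2000.

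\bibitem{efron} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem{gordin} M.~I.~Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10:1174--1176, 1969.

\bibitem{haydn} N.~T.~A.~Haydn. The Central Limit Theorem for uniformly strong mixing measures, arXiv:0903.1325; and The Almost Sure Invariance Principle for beta-mixing measures, arXiv:1307.1794.

\bibitem{hikima} Y.~Hikima, A.~Iwasaki and K.~Umeno. The reference distributions of Maurer's universal statistical test and its improved tests. arXiv:2103.10660, 2021.

\bibitem{hsv} M.~Hirata, B.~Saussol and S.~Vaienti. Statistics of return times: a general framework and new applications. \emph{Comm. Math. Phys.}, 206:33--55, 1999.

\bibitem{johnson} O.~Johnson. A Central Limit Theorem for non-overlapping return times. \emph{J. Appl. Probab.}, 43:32--47, 2006. Statements are quoted from arXiv:math/0506165.

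\bibitem{kac} M.~Kac. On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.}, 53:1002--1010, 1947.

\bibitem{kont} I.~Kontoyiannis. Asymptotic recurrence and waiting times for stationary processes. \emph{J. Theoret. Probab.}, 11:795--811, 1998.

\bibitem{maurer} U.~M.~Maurer. A universal statistical test for random bit generators. \emph{J. Cryptology}, 5:89--105, 1992.

\bibitem{mw} M.~Maxwell and M.~Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.}, 28:713--724, 2000.

\bibitem{mcleish} D.~L.~McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2:620--628, 1974.

\bibitem{wyner} A.~J.~Wyner. More on recurrence and waiting times. \emph{Ann. Appl. Probab.}, 9:780--796, 1999.

\end{thebibliography}

\end{document}
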